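# Exact Regret Constants for Round-Based Elimination on Clustered Gaussian Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustered UCB, like UCB-Improved, pulls all surviving arms equally often and discards arms permanently. We determine how small the leading term of the regret can be for any consistent policy of this kind. Rewards are unit-variance Gaussian, and the means take a fixed number of values separated by gaps of order $\Delta$. The quantity $T\Delta^2$ grows polynomially with the horizon $T$, and there are $K=(T\Delta^2)^{\kappa+o(1)}$ arms with $0\le\kappa<1$.

For every limiting profile of means and multiplicities, we give the optimal constant over instances with that profile. A single policy attains it for all profiles. The constant depends on how large a cluster of arms can stay undetected among the others. With one optimal arm and $K-1$ equal arms it has four phases in $\kappa$. It follows that no round-based elimination policy has the gap-dependent bound of MOSS, for either Gaussian or Bernoulli rewards.

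## 1 Introduction

In a stochastic bandit problem, a learner pulls one of $K$ arms at each of $T$ steps and observes an independent reward. Arm $i$ has unknown mean $r_i$ and gap $\Delta_i=\max_k r_k-r_i$. If it is pulled $T_i$ times, the expected regret is
$$R_T=\sum_i\Delta_i\,\mathbb E[T_i].$$
We write $\Delta_{\min}$ for the smallest positive gap.

The paper *Improved Regret Bounds with Clustered UCB* proposes ClusUCB, which adds random clusters and aggressive thresholds to UCB-Improved. Its aim is to beat both UCB-Improved and MOSS. It singles out a *critical case*, in which $K$ is large and all suboptimal arms share one small gap. We ask how far such an improvement can go when the elimination rule is arbitrary.

### Related work

Elimination policies include those of Even-Dar et al. (2006) and UCB-Improved (Auer and Ortner, 2010). The regret bound of the latter has order $K\log(T\Delta_{\min}^2)/\Delta_{\min}$. For MOSS the logarithm is $\log(T\Delta_{\min}^2/K)$; see Bubeck and Cesa-Bianchi (2012, Section 2.4.3).

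Two results on exact constants are closest to ours. Garivier, Kaufmann and Lattimore (2016) treat two Gaussian arms. They show that the best elimination policy has regret $(4+o(1))\log T/\Delta$, twice the value of Lai and Robbins (1985). Chan and Hu (2019) treat unrestricted policies with $K=T^{\kappa+o(1)}$. For fixed gaps, their optimal regret is $(1-\kappa+o(1))\sum_{\Delta_i>0}2\log T/\Delta_i$. Our consistency condition is modelled on theirs. For best-arm identification, elimination policies are studied by Hassidim et al. (2020) and Tirinzoni and Degenne (2022).

We borrow several tools:

- The detection boundary for sparse Gaussian mixtures is due to Ingster (1997) and Donoho and Jin (2004). We use a Hellinger calculation in the style of Cai and Wu (2014).
- Bandit lower bounds that randomize the labels appear in Simchowitz et al. (2017).
- Comparing mixtures through polynomials that vanish on their atoms is a moment-method technique (Lindsay, 1989; Wu and Yang, 2020).
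- Our outlier score is a truncated product of p-values (Zaykin et al., 2002).

### Contribution

In the Gaussian asymptotic setting of Section 2, we obtain the following.

1. We prove a lower bound for every consistent elimination policy and every profile with finitely many distinct means.
2. We give one policy that matches the bound on all such profiles. It knows only $K$ and $T$, and has logarithmic regret on every instance.
3. We evaluate the constant in the critical case and show that no tuning of ClusUCB gives the gap-dependent bound of MOSS.
4. We show that adding a vanishing fraction of suboptimal arms can *lower* the optimal regret of elimination, by a factor that is unbounded as $\kappa\to1$.

Section 2 defines the setting and the constant. Section 3 gives the policy, Section 4 the results, and Section 5 examples. The proofs are in the appendices.

## 2 Preliminaries

Rewards are $N(r_i,1)$ with $r_i\in[0,1]$ not all equal. We take $T\ge3$ and $2\le K\le T$, and put $\tau=\log T$. The standard normal density is $\phi$. We write $x_+=\max(x,0)$ and $\log_+x=(\log x)_+$.

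**Elimination policies.** The active set $B_1$ contains all arms. In sweep $n$ the policy pulls each arm of $B_n$ once. It then chooses a nonempty $B_{n+1}\subseteq B_n$, using all observations and its own randomness. Play stops after $T$ pulls.

This covers longer rounds whose order of pulls is fixed at the start of the round. A complete round can be reordered into sweeps. A round cut short by the horizon can be replaced by commitment to one arm, drawn in proportion to its pulls in that round. Neither change affects $R_T$. Thus ClusUCB is covered for all values of its parameters $p,\rho_a,\rho_s,\psi_m$.

A policy is **consistent** if for each $\varepsilon>0$ there is $C_\varepsilon$ such that $R_T\le C_\varepsilon T^\varepsilon K/\Delta_{\min}$ for all $K$, $T$ and all instances.

**Clustered sequences.** Fix $r\in(0,1)$ and levels $0=x_1>x_2>\dots>x_m$, with $m\ge2$. For each $T$, cluster $l$ consists of $K_l\ge1$ arms of mean $r+\Delta x_l$. Both $K_l$ and $\Delta\in(0,1]$ may depend on $T$. Put $L=\log(T\Delta^2)$. As $T\to\infty$, we require $\liminf L/\tau>0$ and
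$$K_l\to N_l\in\mathbb N\cup\{\infty\},\qquad \frac{\log K_l}{L}\to\kappa_l,\qquad \frac{K_l}{K}\to q_l,\qquad \kappa:=\max_l\kappa_l<1.$$
The **profile** of the sequence is $(x_l,N_l,\kappa_l,q_l)_{l\le m}$. Cluster $l$ is *bounded* if $N_l<\infty$. The policy is told nothing about the clusters.

**The constant.** Given a time $s>0$ and a *ceiling* $v\ge x_m$, define
$$F(z)=\max_{k:\,x_k\le v}\big(\kappa_k-s(z-x_k)^2\big)_+,\qquad \beta(y)=\min_{z\ge y}\Big\{\tfrac12F(z)+s(z-y)^2\Big\}\quad(y\ge v).$$
Call $v$ **admissible** at $s$ if $\kappa_l\le\beta(x_l)$ whenever $x_l>v$. For $x_l>v$, let
$$J_l=\Big(\min\Big\{s(x_l-v)^2-\beta(v),\ \min_{k:\,x_k\le v}\big[s(x_l-x_k)^2-\kappa_k\big]\Big\}\Big)_+ .$$
For $j\ge2$, with the convention $\infty\cdot0=0$, let
$$C_j(s,v)=s(v-x_j)^2+\sum_{l:\,x_l>v}N_lJ_l,\qquad I_j(s)=\inf_{v\ge x_j\text{ admissible}}C_j(s,v).$$
Finally, set
$$s_j=\inf\{s:I_j(s)>1-\kappa\},\qquad \Gamma=2\sum_{j\ge2}q_j|x_j|s_j .$$

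To interpret these quantities, consider sweep $2sL/\Delta^2$ and measure counts and probabilities in powers of $e^L$. Suppose an arm that appears to have level $x_j$ is really the best arm, with level just above $v$.

- Its own bad luck costs $s(v-x_j)^2$.
- The histogram of empirical means has height $F$ and fluctuations $F/2$. A cluster at level $y$ is therefore undetectable up to size $\beta(y)$.
- Each arm seen above $v$ must be a lucky member of a hidden cluster at $v$, or of a real cluster no higher than $v$. The cheaper explanation costs $J_l$.

The arm can be discarded once every such account costs more than $1-\kappa$.

## 3 Witness elimination algorithm

For $\theta\in\mathbb R^K$, let $\mu_\theta$ be the measure with density $\sum_i\phi(\cdot-\theta_i)$. Let $\Lambda_\theta(z)=\mu_\theta([z,\infty))$.

**Algorithm 1: WitElim**

1. Place each arm in a *reference cluster* $\mathcal R$, independently with probability $\tau^{-2}$.
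2. Sweep the active arms. Perform steps 3–5 after each of the *checkpoint* sweeps $n_1=1$, $n_{k+1}=\lceil(1+1/\tau)n_k\rceil$. At checkpoint $n$, let $B$ be the active set and $\hat r_i$ the empirical means. Put $Z_i=\sqrt n\,\hat r_i$ and $Z_{\max}=\max_{i\in B}Z_i$.
3. **Coarse elimination.** Mark a reference arm $i$ if $Z_i<Z_{\max}-\tau$. Mark any other arm $i$ if $Z_i<Z_{\max}-7\sqrt\tau$.
4. **Witness elimination.** Mark each $a\in B\setminus\mathcal R$ that has no *witness*. A witness is a vector $\theta\in\mathbb R^K$ such that
$$\Big|\sqrt{\#\{i\in\mathcal R\cap B:Z_i\in I\}}-\tau^{-1}\sqrt{\mu_\theta(I)}\Big|\le\tau \tag{W1}$$
for all intervals $I\subseteq[Z_{\max}-\tau/2,\infty)$, and
$$S_a(\theta):=\tfrac12\big(\max_i\theta_i-Z_a\big)_+^2+\sum_{i\in B\setminus\{a\}}\log_+\frac1{\Lambda_\theta(Z_i)}\ \le\ \log\frac{T}{n|B|}+5\sqrt\tau. \tag{W2}$$
5. Discard all marked arms except the empirical leader.

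The reference cluster keeps the histogram observable after other arms have been discarded. It is too small to affect the leading term of the regret.

For $\tau\ge49$ the policy is **monotone**: when an arm is discarded, so is every non-reference arm with a smaller empirical mean. Indeed, $Z_i\ge Z_a$ implies $S_i(\theta)\le S_a(\theta)$.

## 4 Main results

**Theorem 1.** *Consider a clustered sequence of Gaussian instances, as defined in Section 2.*

*(a) For every consistent elimination policy there is a clustered sequence with the same $K$, $\Delta$ and profile on which*
$$R_T\ge(\Gamma-o(1))\,\frac{K\log(T\Delta^2)}{\Delta}.$$
*If at most one cluster is unbounded, this sequence is a relabelling of the given one.*

*(b) WitElim is consistent, and on the given sequence it satisfies*
$$R_T\le(\Gamma+o(1))\,\frac{K\log(T\Delta^2)}{\Delta}.$$

*Proof.* Part (a) is proved in Appendix A and part (b) in Appendix C. ∎

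**Remark 1.** We always have $(1-\kappa)/x_j^2\le s_j\le4/x_j^2$. For fixed gaps, the lower end corresponds to the unrestricted optimum of Chan and Hu. If $\kappa=0$, the definition reduces to
$$1/s_j=\inf_{v\ge x_j}\Big\{(v-x_j)^2+\sum_lN_l(x_l-v)_+^2\Big\}.$$
For two arms this recovers the constant 4 of Garivier, Kaufmann and Lattimore.

**Remark 2.** The lower bound removes the clusters above a ceiling and plants an undetectable cluster at the ceiling. The upper bound shows that no configuration of means explains the data more cheaply, even if all its means are distinct.

Consistency follows from a finite-time bound that needs no cluster structure.

**Proposition 1.** *There is a universal constant $C$ such that, on every Gaussian instance with means in $[0,1]$ and $K_*$ optimal arms, WitElim has*
$$R_T\le C\sum_{i:\Delta_i>0}\frac{\log T}{\Delta_i}+\frac{K_*}{\Delta_{\min}}.$$

The proof is in Appendix B.

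## 5 Test cases

The following consequences are derived in Appendix D.

**Corollary 1 (the critical case).** *Take a clustered Gaussian sequence with one optimal arm and $K-1$ arms of gap $\Delta$. For the worst labelling, the optimal regret of consistent elimination policies is $(2c(\kappa)+o(1))(K-1)L/\Delta$, where*
$$c(\kappa)=\max_{t\in\{0\}\cup[1/2,1]}(1+t)(1-\kappa t).$$

| Range of $\kappa$ | $c(\kappa)$ | Cheapest false explanation of the leader |
|---|---|---|
| $[0,1/3]$ | $2(1-\kappa)$ | A single lucky arm |
| $[1/3,1/2]$ | $(1+\kappa)^2/(4\kappa)$ | A hidden cluster, limited by the extreme observations |
| $[1/2,2/3]$ | $3(2-\kappa)/4$ | A hidden cluster, limited by histogram fluctuations |
| $[2/3,1)$ | $1$ | A lucky member of the large cluster |

The ratio of $c(\kappa)$ to the unrestricted value $1-\kappa$ is at least $\max\{2,1/(1-\kappa)\}$.

**Corollary 2 (no MOSS bound).** *No elimination policy and constant $C$ satisfy*
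$$R_T\le C\,\frac K{\Delta_{\min}}\log\Big(e+\frac{T\Delta_{\min}^2}{K}\Big)$$
*for all $K\le T$ and all Gaussian instances. The same holds for Bernoulli instances.*

In particular, no choice of parameters gives ClusUCB a general gap-dependent bound as small as the MOSS entry in Appendix F of that paper.

**Corollary 3 (other profiles).** *Let $0<\kappa<1$.*

*(a) Add to the critical case a cluster of gap $g\Delta$, with $0<g<1$, whose size exponent lies in $(\kappa/2,\kappa)$. Then $\Gamma\le2(1-\kappa)/(1-g)^2$, compared with $\Gamma=2c(\kappa)$ before the addition.*

*(b) Take two clusters with $x_2=-1$ and $0<\kappa_1<\kappa_2=\kappa$. Then $\Gamma=2\max\{1-\kappa,D\}$, where*
$$D=\begin{cases}(\sqrt\kappa-\sqrt{\kappa_1})^2,&\kappa_1\le\kappa/4,\\ (\kappa/2-\kappa_1)_+,&\kappa_1>\kappa/4.\end{cases}$$

In (a), the added arms are too few to affect the leading regret directly, but they certify that the large cluster is suboptimal. In (b), $D$ is the Ingster–Donoho–Jin detection boundary.

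## 6 Conclusions and future work

Theorem 1 gives the first-order limit of consistent round-based elimination on Gaussian instances with finitely many distinct means. In the critical case, that limit is at least twice the unrestricted value $1-\kappa$, and the ratio diverges as $\kappa\to1$.

The exact constants are asymptotic and specific to Gaussian rewards. WitElim shows that they are attainable, but we do not claim that its witness search is computationally efficient. Efficient implementations and profiles with a continuum of means remain open.

# Appendix

Generate all rewards in advance, so that $Z_i=\sqrt n\,\hat r_i$ is defined even for discarded arms. When $n=(2s+o(1))L/\Delta^2$, subtract $\sqrt n\,r$ from all coordinates and put $\sigma=\sqrt n\,\Delta$. An arm of cluster $l$ then has $Z_i\sim N(\sigma x_l,1)$. Moreover, $\sigma^2/2=(s+o(1))L$ and $Kn=o(T)$.

## Appendix A: The lower bound

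**Lemma 1.**

*(a) For fixed $v$, the ratio $C_j(s,v)/s$ is nondecreasing in $s$.*

*(b) For fixed $y>v$, the value $\beta(y)$ is nonincreasing in $s$, and strictly decreasing while positive.*

*(c) $J_l>0$ if and only if $s(x_l-x_k)^2>\kappa_k$ for all $x_k\le v$. In that case the minimum defining $\beta(v)$ is attained at some $z<x_l$.*

*(d) $I_j(s)>1-\kappa$ for all $s>s_j$, and $(1-\kappa)/x_j^2\le s_j\le4/x_j^2$.*

*Proof.* (a) The ratios $F/s$ and $\beta/s$ are nonincreasing in $s$, so $J_l/s$ is nondecreasing.

(b) Write
$$\beta(y)=\min_{\zeta\ge0}\Big\{\zeta^2+\tfrac12\max_{x_k\le v}\big(\kappa_k-(\zeta+\sqrt s\,(y-x_k))^2\big)_+\Big\}.$$
Let $\zeta$ be a minimizer at $s$, and let $s'>s$. If $\zeta>0$, replace it at $s'$ by $(\zeta-(\sqrt{s'}-\sqrt s)(y-v))_+$. This lowers the first term without raising the second. If $\zeta=0$, keep it. The second term then falls strictly unless it is already zero.

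(c) Necessity is immediate. Conversely, the condition makes $F$ vanish at some $z_0\in[v,x_l)$. Hence $\beta(v)\le s(z_0-v)^2<s(x_l-v)^2$, which gives both claims.

(d) By (b), the admissible set shrinks as $s$ grows. With (a), this makes $I_j(s)/s$ nondecreasing, which gives the first claim.

The ceiling $v=0$ gives $I_j(s)\le sx_j^2$. For the reverse bound, if $v\ge x_j/2$ then the first term of $C_j$ is at least $sx_j^2/4$. Otherwise $J_1\ge sx_j^2/4-\kappa$, because $\beta\le\kappa/2$. Thus $I_j(s)\ge sx_j^2/4-\kappa$. ∎

**Lemma 2 (hiding a cluster).** *Let $f_-=\sum_{x_k\le v}K_k\phi(\cdot-\sigma x_k)$ and $h=M\phi(\cdot-\sigma y)$. Suppose that $y\ge v$ and $M=e^{bL+o(L)}$ with $b<\beta(y)$. Then $\|\sqrt{f_-+h}-\sqrt{f_-}\|_2\to0$.*

*Proof.* The squared difference is at most $w:=h\min(1,h/f_-)$. Put $\gamma=\beta(y)-b>0$. For $z\ge y$ we have $b-s(z-y)^2\le F(z)/2-\gamma$.

Use $w\le h$ where $F(z)=0$, and $w\le h^2/f_-$ elsewhere. This gives $w(\sigma z)\le e^{-\gamma L+o(L)}$, uniformly for $z\in[y,y+2/\sqrt s]$. To the right of this range, the mass of $h$ tends to zero because $b<1$.

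Finally, $h/f_-$ is nondecreasing, since every centre in $f_-$ is at most $\sigma y$. The integral of $w$ to the left of $\sigma y$ is therefore at most $\sqrt{2\pi}\,w(\sigma y)\to0$. ∎

### Proof of Theorem 1(a)

Assign the arms independently to clusters, choosing cluster $l$ with probability $K_l/K$. Let $H$ be the event that each bounded cluster has exactly $K_l$ arms and each unbounded cluster has size within $K_l^{2/3}$ of $K_l$. Choosing one instance in $H$ for each $T$ gives a sequence with the required profile.

The probability of $H$ is bounded away from zero. This is clear when $K$ is bounded. Otherwise the bounded counts are asymptotically independent Poisson variables, and Chebyshev's inequality handles the other counts.

Fix $j\ge2$ and $0<s<s_j$, and put $n=\lfloor2sL/\Delta^2\rfloor$. Let $P_a$ be the law conditional on arm $a$ being in cluster $j$, and let $E=\{a\notin B_n\}$. We prove that
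$$\max_aP_a(H\cap E)\to0. \tag{1}$$

This suffices. Given $H$, the expected number of arms of cluster $j$ with fewer than $n$ pulls is then $o(K)$. So cluster $j$ contributes at least $(2q_j|x_j|s-o(1))KL/\Delta$ to the average regret over $H$. Sum over $j$, take the worst instance in $H$, and let each $s$ increase to $s_j$.

**Step 1: the ceiling.** Take $s'\in(s,s_j)$, so that $I_j(s')\le1-\kappa$. Choose $v\in[x_j,0]$, admissible at $s'$, with $C_j(s',v)<(1-\kappa)s'/s$. By Lemma 1, $v$ is admissible at $s$ and $C_j(s,v)<1-\kappa$.

Every unbounded cluster $l$ above $v$ has $J_l=0$ at $s'$, since the cost is finite. By Lemma 1(c), $F(x_l)>0$ at $s$, and hence $\beta(x_l)>0$ at $s$. Lemma 1(b) and admissibility at $s'$ now give
$$\kappa_l<\beta(x_l)\quad\text{at time }s. \tag{2}$$

From now on all quantities refer to $(s,v)$. Call the arms of bounded clusters above $v$ *outliers*, and let $d$ be their number on $H$. Choose $\varepsilon>0$ with $C_j(s,v)+(d+1)\varepsilon<1-\kappa$.

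**Step 2: the alternative.** Let $f=\sum_lK_l\phi(\cdot-\sigma x_l)$, and let $f_0$ be the same sum without the outlier clusters. Put
$$f_1=f_-+M\phi(\cdot-\sigma v),\qquad M=e^{(\beta(v)-\varepsilon)L}.$$
A bar denotes normalization to a probability density.

Under the alternative $Q$, arm $a$ has mean $r+\Delta(v+1/L)$. The other arms draw their means independently from the mixture corresponding to $\bar f_1$. Arm $a$ is then the only optimal arm, and all gaps are at least $\Delta/L$.

The average regret under $Q$ is at least $(\Delta/L)(T-n)Q(E)$. Consistency and $\tau=O(L)$ therefore imply
$$Q(E)\le e^{-(1-\kappa-o(1))L}. \tag{3}$$

**Step 3: the likelihood ratio.** By sufficiency, the likelihood ratio of the first $n$ rewards of all arms is
$$\frac{dQ}{dP_a}=\frac{\phi(Z_a-\sigma v-\sigma/L)}{\phi(Z_a-\sigma x_j)}\prod_{i\ne a}\frac{\bar f_1(Z_i)}{\bar f(Z_i)}.$$
Under $P_a$, condition on the membership of the outlier clusters, with sizes as in $H$. We bound three groups of factors.

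*Arm $a$.* Its factor is $\exp(-s(v-x_j)^2L+o_P(L))$.

*The other non-outliers.* Their $Z_i$ are independent with density $\bar f_0$. Lemma 2, (2) and concavity of the square root give $\|\sqrt{f_0}-\sqrt{f_-}\|_2\to0$. Lemma 2 also gives $\|\sqrt{f_1}-\sqrt{f_-}\|_2\to0$. Since $\int f_0\ge K/(d+1)$,
$$K\big\|\sqrt{\bar f_0}-\sqrt{\bar f_1}\big\|_2^2\le4(d+1)\big\|\sqrt{f_0}-\sqrt{f_1}\big\|_2^2\to0 .$$
The corresponding product laws thus have total variation distance $o(1)$, so $\prod\bar f_1/\bar f_0\to1$ in probability. Also, $\prod\bar f/\bar f_0$ has mean one and is therefore $O_P(1)$. Together these factors are at least $e^{-O_P(1)}$.

*The outliers.* For $x_k>v$ and $z\ge v$, we have $\kappa_k-s(z-x_k)^2\le F(z)$. For $z\ge x_k$ this follows from admissibility. For $z<x_k$ it follows from $\kappa_k\le F(x_k)\le F(z)$. Hence an outlier $i$ in cluster $l$ satisfies $\log f(Z_i)\le F(x_l)L+o_P(L)$, while
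$$\frac{\log f_1(Z_i)}L\ge\max\Big\{\beta(v)-\varepsilon-s(x_l-v)^2,\ \max_{x_k\le v}\big[\kappa_k-s(x_l-x_k)^2\big]\Big\}-o_P(1).$$
If $F(x_l)>0$, this maximum is at least $F(x_l)$. If $F(x_l)=0$, it is at least $-J_l-\varepsilon$. Since $\int f_1\le2K$ for large $T$, in both cases the outlier's factor is at least $\exp(-(J_l+\varepsilon)L-o_P(L))$.

**Step 4: conclusion.** Multiplying these bounds gives, uniformly in $a$,
$$Q(E)\ge\big(P_a(H\cap E)-o(1)\big)\,e^{-(C_j(s,v)+(d+1)\varepsilon)L}.$$
Comparison with (3) proves (1). ∎

## Appendix B: The finite-time bound

We may assume that $T$ exceeds a universal constant, by enlarging $C$. Up to sweep $T$ there are at most $3\tau^2$ checkpoints, and $n_{k+1}\le2n_k$. At a given checkpoint, let $\theta^0=(\mathbb EZ_i)_i$ be the true mean vector.

**Lemma 3.** *At each checkpoint the following hold.*

*(a) With probability at least $1-T^{-2}$, the vector $\theta^0$ satisfies (W1) for all intervals, with $\mathcal R$ in place of $\mathcal R\cap B$.*

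*(b) The sum $U=\sum_{i=1}^K\log_+(1/\Lambda_{\theta^0}(Z_i))$ satisfies $\mathbb Ee^{\lambda U}\le e^{1/(1-\lambda)}$ for $0<\lambda<1$.*

*(c) Let $a$ be optimal, and let $\bar S$ be $S_a(\theta^0)$ with the sum taken over all $i\ne a$. Then $\mathbb P(\bar S>x+5\sqrt\tau)\le e^{-x}\tau^{-5}$ for $x\le\tau$.*

*Proof.* (a) Let $N$ be a sum of independent Bernoulli variables, with mean $\nu$. Chernoff's bound and the inequality $x\log(x/\nu)-x+\nu\ge(\sqrt x-\sqrt\nu)^2$ give $\mathbb P(|\sqrt N-\sqrt\nu|>t)\le2e^{-t^2}$.

Split the line into $K$ intervals of $\mu_{\theta^0}$-mass one. Apply the bound with $t=\tau/2$ to all unions of consecutive cells. Any interval lies between two such unions, the inner one possibly empty, whose masses differ by at most two. Its deviation is therefore at most $\tau/2+\sqrt2\le\tau$. The failure probability is at most $2T^2e^{-\tau^2/4}\le T^{-2}$.

(b) Independence and the substitution $u=\Lambda_{\theta^0}(z)$ give
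$$\log\mathbb Ee^{\lambda U}\le\int(\Lambda_{\theta^0}^{-\lambda}-1)_+\,d\mu_{\theta^0}=\int_0^1(u^{-\lambda}-1)\,du\le\frac1{1-\lambda}.$$

(c) The first term of $\bar S$ is independent of the rest, and its exponential moment is at most $(1-\lambda)^{-1/2}$. Take $\lambda=1-\tau^{-1/2}$. Then $\mathbb Ee^{\lambda\bar S}\le e^{2\sqrt\tau}$ and $\lambda(x+5\sqrt\tau)\ge x+4\sqrt\tau-5$. Markov's inequality finishes the proof. ∎

### Proof of Proposition 1

Let $G$ be the event that, at every checkpoint, the conclusion of Lemma 3(a) holds and $|Z_i-\theta_i^0|\le3\sqrt\tau$ for all $i$. A union bound gives $\mathbb P(G^c)\le1/T$, so $G^c$ contributes at most one to the regret. Work on $G$, and fix an optimal arm $a^*$.

**Case a: pulls made while $a^*$ is active.** A non-reference arm that survives checkpoint $n$ has $\sqrt n\Delta_i\le13\sqrt\tau$. A surviving reference arm has $\sqrt n\Delta_i\le2\tau$. The numbers of pulls in this case are therefore at most
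$$338\,\tau/\Delta_i^2\quad(i\notin\mathcal R),\qquad 8\tau^2/\Delta_i^2\quad(i\in\mathcal R). \tag{4}$$
Since $\mathbb P(i\in\mathcal R)=\tau^{-2}$, these pulls contribute $O(\sum_{\Delta_i>0}\tau/\Delta_i)$.

**Case b: pulls made after $a^*$ is discarded.** Suppose it is discarded at checkpoint $n$. Coarse elimination cannot mark it, so it has no witness.

We first check that $\theta^0$ satisfies (W1). Any reference arm $i$ discarded earlier has $\sqrt n\Delta_i\ge\tau-6\sqrt\tau$. Hence
$$Z_i\le Z_{\max}-\tau+12\sqrt\tau<Z_{\max}-\tau/2.$$
The missing reference arms therefore affect none of the tested intervals.

So $\theta^0$ violates (W2). By Case a, the active set lies in the deterministic set $D_n=\{i:\sqrt n\Delta_i\le3\tau\}$. By Lemma 3(c), the violation has probability at most $n|D_n|/(T\tau^5)$.

The subsequent regret is at most $3T\tau/\sqrt n$, and it is zero unless $D_n$ contains a suboptimal arm. When it does, each $i\in D_n$ satisfies $\sqrt n\le3\tau/\max(\Delta_i,\Delta_{\min})$. This checkpoint then contributes at most
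$$\frac{3|D_n|\sqrt n}{\tau^4}\le\frac9{\tau^3}\sum_{i=1}^K\frac1{\max(\Delta_i,\Delta_{\min})}.$$
Summing over checkpoints bounds Case b by $\sum_{\Delta_i>0}1/\Delta_i+K_*/\Delta_{\min}$. ∎

## Appendix C: The matching upper bound

The next lemma is deterministic. It describes the mean vectors that can imitate the histogram of a clustered instance.

**Lemma 4.** *Let $n=(2s+o(1))L/\Delta^2$. Suppose that the vectors $\theta\in\mathbb R^K$ satisfy*
$$\big|\sqrt{\mu_\theta(I)}-\sqrt{\mu_{\theta^0}(I)}\big|\le2\tau^2\quad\text{for all intervals }I\subseteq[-\tau/3,\infty). \tag{5}$$
*Suppose also that $\max_i\theta_i\le V$, where $V/\sigma\to v\in[x_m,\infty)$. Then $v$ is admissible at $s$. Moreover, if $x_l>v$ and $X=\sigma x_l+o(\sqrt L)$, then*
$$\log_+(1/\Lambda_\theta(X))\ge(J_l-o(1))L.$$

*Proof.* **Step 1: polynomial comparisons.** Fix $z\in\mathbb R$ and a smooth probability density $\chi$ supported on $[-1,0]$. For $Y\sim N(u,1)$, put $\psi(u)=\mathbb E\chi(Y-\sigma z)$. If $u/\sigma\to y$, then $\psi(u)=e^{-s(z-y)^2L+o(L)}$.

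Define the operator $(\mathcal Dg)(y)=yg(y)-g'(y)$. Gaussian integration by parts gives $\mathbb E(\mathcal Dg)(Y)=u\,\mathbb Eg(Y)$.

Let $P$ be a monic polynomial of degree at most $2m+1$ whose roots are real and $O(\sqrt L)$. The function $g=P(\mathcal D)[\chi(\cdot-\sigma z)]$ then has $\mathbb Eg(Y)=P(u)\psi(u)$. It is supported on $[\sigma z-1,\sigma z]$, and $\|g'\|_\infty=L^{O(1)}$.

Put $\bar F(z)=\max_l(\kappa_l-s(z-x_l)^2)_+$, with the maximum over all clusters. The support of $g$ has $\mu_{\theta^0}$-mass at most $e^{\bar F(z)L+o(L)}$. On its subintervals, (5) gives $|\mu_\theta(I)-\mu_{\theta^0}(I)|\le4\tau^2\sqrt{\mu_{\theta^0}(I)}+4\tau^4$. Integrating $g$ by parts against $\mu_\theta-\mu_{\theta^0}$ yields
$$\Big|\sum_iP(\theta_i)\psi(\theta_i)-\sum_lK_lP(\sigma x_l)\psi(\sigma x_l)\Big|\le e^{\bar F(z)L/2+o(L)}. \tag{6}$$

**Step 2: admissibility.** If $v\ge0$, then $v$ is admissible and $\bar F=F$. Otherwise use
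$$P(u)=(u-V)\prod_{x_k\le v}(u-\sigma x_k)^2.$$
The first sum in (6) is nonpositive. The second is at least $e^{WL-o(L)}$, where $W=\max_{x_l>v}[\kappa_l-s(z-x_l)^2]$. Thus $W\le\frac12\max(F(z),W)$, which forces $W\le F(z)/2$. This holds for every $z$, so again $v$ is admissible and $\bar F=F$.

**Step 3: the tail.** The remaining claim is trivial if $J_l=0$. Otherwise, by Lemma 1(c), choose $z\in[v,x_l)$ attaining $\beta(v)$. For large $T$ the support of $\chi(\cdot-\sigma z)$ lies to the left of $X$. By the monotone likelihood ratio property,
$$\omega(u):=\mathbb P(N(u,1)\ge X)/\psi(u)$$
is then nondecreasing. If $u/\sigma\to y\le v$, then $\log\omega(u)=[s(z-y)^2-s(x_l-y)^2]L+o(L)$.

We split $\Lambda_\theta(X)=\sum_i\omega(\theta_i)\psi(\theta_i)$ according to the position of $\theta_i$.

*Coordinates at distance at least one from every $\sigma x_k$.* Use $P(u)=\prod_k(u-\sigma x_k)^2$. It is nonnegative, is at least one on these coordinates, and makes the second sum in (6) vanish. These coordinates therefore have total $\psi$-weight at most $e^{F(z)L/2+o(L)}$. Multiplying by $\omega(V)$ bounds their contribution by
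$$e^{[\beta(v)-s(x_l-v)^2]L+o(L)}. \tag{7}$$

*Coordinates within one of $\sigma x_k$.* For large $T$, these exist only if $x_k\le v$. Use $P(u)=\prod_{k'\ne k}(u-\sigma x_{k'})^2$, which is nonnegative and is at least one on these coordinates. By (6), their total $\psi$-weight is at most
$$e^{[\kappa_k-s(z-x_k)^2]L+o(L)}+e^{F(z)L/2+o(L)}.$$
On these coordinates, $\omega$ is at most both $\omega(\sigma x_k+1)$ and $\omega(V)$. Their contribution is therefore at most $e^{[\kappa_k-s(x_l-x_k)^2]L+o(L)}$ plus a term of the form (7).

Adding the at most $m+1$ contributions gives $\Lambda_\theta(X)\le e^{-J_lL+o(L)}$. ∎

### Proof of Theorem 1(b)

Consistency follows from Proposition 1. Fix $j\ge2$ and $s>s_j$. Let $n^*$ be the first checkpoint at or after $2sL/\Delta^2$, so that $n^*=(2s+o(1))L/\Delta^2$. We show that, uniformly over the arms $a$ of cluster $j$,
$$\mathbb P\big(a\in B_{n^*+1},\ |B_{n^*}|\ge K/\tau\big)\to0. \tag{8}$$

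Let $\mathcal O$ consist of one optimal arm together with all arms of the clusters $l<j$ that have $\kappa_l=0$. Then $|\mathcal O|=e^{o(L)}$. Let $\eta\to0$ sufficiently slowly. With probability $1-o(1)$, all of the following hold:

- The event $G$ occurs and $a\notin\mathcal R$.
- At all checkpoints, $|Z_i-\theta_i^0|\le\eta\sqrt L$ for every $i\in\mathcal O\cup\{a\}$.
- At all checkpoints, $U\le5\sqrt\tau$. This uses Lemma 3(b) with $\lambda=1/2$.

Work on this event. Up to $n^*$, all the $Z_i$ lie within $O(\sqrt\tau)$ of one another. So no reference arm is discarded, and $\theta^0$ satisfies (W1).

**Step 1: the arms of $\mathcal O$ last as long as $a$.** Choose $\varepsilon>0$ with $\varepsilon x_m^2<1-\kappa$. At a checkpoint $n\le\varepsilon L/\Delta^2$, each $i\in\mathcal O$ has
$$S_i(\theta^0)\le(\varepsilon x_m^2/2+o(1))L.$$
The threshold in (W2) is at least $(1-\kappa-o(1))L$, so $\theta^0$ is a witness for $i$. Also $Z_{\max}-Z_i\le(4+o(1))\sqrt\tau$, so coarse elimination does not mark $i$.

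At later checkpoints, $Z_i>Z_a$ for all $i\in\mathcal O$. By monotonicity, if $a$ survives $n^*$ then so does all of $\mathcal O$. In particular $a$ is not the leader at $n^*$, so it must have a witness.

**Step 2: no witness exists.** Suppose that for infinitely many $T$ some outcome in our event has $a\in B_{n^*+1}$ and $|B_{n^*}|\ge K/\tau$. For each such $T$, choose one outcome and a witness $\theta$. By (W2),
$$S_a(\theta)\le(1-\kappa+o(1))L. \tag{9}$$
Both $\theta$ and $\theta^0$ satisfy (W1), which gives (5).

Put $V=\max(\max_i\theta_i,\sigma x_j)$. By (9), $V/\sigma$ is bounded, so along a subsequence it tends to some $v\ge x_j$. By Lemma 4, $v$ is admissible.

The first term of $S_a(\theta)$ is $(s(v-x_j)^2+o(1))L$. Now consider a cluster $l$ above $v$.

- If $\kappa_l=0$, all its arms belong to $\mathcal O$ and are active. By Lemma 4, each contributes at least $(J_l-o(1))_+L$.
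- If $\kappa_l>0$, admissibility gives $F(x_l)\ge2\kappa_l>0$, so $J_l=0$.

Along the subsequence, therefore,
$$\liminf S_a(\theta)/L\ge C_j(s,v)\ge I_j(s)>1-\kappa.$$
This contradicts (9) and proves (8).

**Step 3: the regret.** By (8), the expected number of arms of cluster $j$ that survive $n^*$ is at most $K/\tau+o(K)=o(K)$.

Use the decomposition of Appendix B. The event $G^c$, Case b and the reference arms together cost $O(K/\Delta)$. By (4) and $\tau=O(L)$, the remaining pulls of cluster $j$ cost at most
$$K_j|x_j|\Delta\,n^*+o(K)\cdot O(\tau/\Delta)=(2q_j|x_j|s+o(1))\,KL/\Delta.$$
Sum over $j$ and let each $s$ decrease to $s_j$. ∎

## Appendix D: The test cases

**Proof of Corollary 1.** Here $x_2=-1$, $N_1=1$ and $\kappa_2=\kappa$. Every ceiling is admissible. For $v\in[-1,0)$ and $y\ge v+1$, minimization over $z$ gives
$$\beta(y-1)=\begin{cases}\kappa/2-sy^2,&sy^2\le\kappa/4,\\(\sqrt\kappa-\sqrt s\,y)_+^2,&sy^2>\kappa/4.\end{cases} \tag{10}$$
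Equivalently,
$$\beta(y-1)=\max_{1/2\le t\le1}\big[(1-t)\kappa-(1/t-1)sy^2\big].$$

If $s\le\kappa$, the ceiling $v=-1$ has cost zero. If $s>\kappa$, then $J_1>0$ for all $v<0$, by Lemma 1(c). Ceilings $v\ge0$ cost at least $s$. Writing $y=v+1$, we obtain
$$I_2(s)=\min\Big\{s-\kappa,\ \inf_{0\le y<1}\ \min_{1/2\le t\le1}\big[sy^2/t+s(1-y)^2-(1-t)\kappa\big]\Big\}.$$
The best $y$ is $t/(1+t)$, so
$$I_2(s)=\min_{t\in\{0\}\cup[1/2,1]}\Big[\frac s{1+t}-(1-t)\kappa\Big].$$
This exceeds $1-\kappa$ exactly when $s>c(\kappa)$, and Theorem 1 applies. For $\kappa>0$, the quadratic $(1+t)(1-\kappa t)$ peaks at $t=(1-\kappa)/(2\kappa)$. Restricting $t$ to $\{0\}\cup[1/2,1]$ gives the table. ∎

**Proof of Corollary 2.** The proposed bound implies consistency. On a critical sequence with $\kappa>0$, it gives $R_T\le(C(1-\kappa)+o(1))KL/\Delta$. Corollary 1 gives $R_T\ge(2-o(1))KL/\Delta$ for the worst labelling. These are incompatible when $\kappa$ is close enough to one.

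Given a policy for Bernoulli rewards, run it on $\mathbf 1\{X>0\}$, where $X$ is the Gaussian reward. Each gap is multiplied by a factor in $[\phi(1),\phi(0)]$. A Bernoulli bound of the stated form would therefore give a Gaussian bound of the same form. ∎

**Proof of Corollary 3.** (a) The levels are $0,-g,-1$, with $q_2=0$ and $q_3=1$. Since $\beta\le\kappa/2<\kappa_2$, no ceiling below $-g$ is admissible. Hence $I_3(s)\ge s(1-g)^2$, and $s_3\le(1-\kappa)/(1-g)^2$.

(b) By (10) with $y=1$, a ceiling $v\in[-1,0)$ is admissible exactly when $s\le D$. In that case $F(0)\ge2\kappa_1>0$, so $J_1=0$ and the ceiling $v=-1$ has cost zero. For $s>D$, only ceilings $v\ge0$ are admissible, and $I_2(s)=s$. Thus $s_2=\max\{1-\kappa,D\}$. ∎
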